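\documentclass[preprint,12pt,authoryear]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\Prob}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathcal A}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\Ber}{\operatorname{Ber}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\operatorname{KL}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\begin{frontmatter}

\title{Maximum Entropy of Sums of Independent Bounded Random Variables in Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the maximum differential entropy of \(X_1+\cdots+X_n+N\), where the
\(X_i\) are independent with values in \([0,1]\) and \(N\) is independent
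Gaussian noise of variance \(\sigma^2>0\). This is the sum capacity problem for
the Gaussian multiple-access channel with equal amplitude constraints. We prove
that the maximum is attained with \(n-1\) of the variables uniform on
\(\{0,1\}\) in two regimes: for every \(n\) when \(\sigma\) exceeds an absolute
constant, and for every \(\sigma\) when \(n\) is large enough. Among symmetric
inputs this holds for all \(n\) and \(\sigma\). The first and the last of these
statements also hold on every alphabet \(\{0,1/r,\ldots,1\}\). If
\(\sigma\ge1\) and \(n+1\le e^{2\pi^2\sigma^2}/30\), then \(n\) fair binary
inputs achieve the whole capacity region. For fixed \(\sigma\) and
\(n\to\infty\), the remaining variable tends to the uniform law on \([0,1]\),
and we determine the sum capacity up to \(o(1/n)\). The noiseless problem
without symmetry is not settled here.
\end{abstract}

\begin{keyword}
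Maximum entropy \sep sums of random variables \sep Shepp--Olkin theorem \sep
multiple-access channel \sep amplitude constraint
\MSC[2020] 94A17 \sep 94A40 \sep 60E15 \sep 60G50
\end{keyword}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

The largest entropy that a sum of independent random variables can have
determines the sum capacity of an additive multiple-access channel
\citep{cover+thomas}. Under variance constraints the maximizer is Gaussian.
Under amplitude constraints much less is known. With Gaussian noise the optimal
input of a single user is discrete \citep{smith}, and discrete inputs are also
optimal for two users \citep{ozel,mamandipoor}. These results do not identify
the mass points or say how the users should differ from one another.

Without noise there is a precise conjectural answer. For binary summands, fair
coins are optimal \citep{shepp+olkin,mateev}. For symmetric summands on an
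interval, \citet{ordentlich} proved that \(n-1\) of them should be fair coins on
the endpoints and the last one uniform; \citet{yu} gave a shorter proof. The
same is conjectured without symmetry. \citet{kovacevic} made the corresponding
conjecture for equally spaced finite alphabets, and later proved it for three
letters \citep{kovacevic2} by conditioning on the parity of the sum and applying
the Hermite--Biehler theorem.

We show that this structure persists in Gaussian noise. Let \(\A\) be either
\([0,1]\) or \(\A_r=\{0,1/r,\ldots,1\}\). Let \(X_1,\ldots,X_n\) be independent
with values in \(\A\), put \(S_n=X_1+\cdots+X_n\), and let
\(N\sim\mathcal N(0,\sigma^2)\) be independent of them. With
\(B_m\sim\Bin(m,1/2)\), define
\begin{equation}
\label{eq:problem}
M_n=\max_{X_1,\ldots,X_n} h(S_n+N),\qquad
M_n^*=\max_{X} h(X+B_{n-1}+N),
\end{equation}
where \(X\) also takes values in \(\A\). The sum capacity is \(M_n-h(N)\). The
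first problem in \eqref{eq:problem} is an optimization over \(n\) distributions,
while the second is a concave single-user problem. Our main result,
Theorem~\ref{thm:main}, is that \(M_n=M_n^*\) in the following cases:
\begin{enumerate}[label=(\roman*)]
\item for all \(n\), \(\sigma\) and \(\A\), if only symmetric inputs are admitted;
\item for all \(n\) and \(\A\), if \(\sigma\) exceeds an absolute constant;
\item for \(\A=[0,1]\) and any \(\sigma>0\), if \(n\) is large enough.
\end{enumerate}
No symmetry is assumed in (ii) and (iii). We do not compute the thresholds in
these two cases.

The behavior of the exceptional summand \(X\) is perhaps unexpected. If
\(\sigma\ge1\) and \(n+1\le e^{2\pi^2\sigma^2}/30\), it is a fair coin as well.
Yet however strong the noise is, on \(\A=[0,1]\) it converges to the uniform law
as \(n\to\infty\). When \(\sigma^2\) grows in proportion to \(\log n\), its
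limiting support passes through the alphabets \(\A_1,\A_2,\A_3,\ldots\) in turn.
The reason is a competition between two losses. A nonuniform residue of the
output modulo \(1\) costs an amount of entropy that is tiny but does not decrease
with \(n\), whereas the variance given up to remove it costs only \(O(1/n)\).

As in \citet{kovacevic,kovacevic2}, we condition on the residue of the sum. The
real-rootedness that we need comes from Jacobi's triple product. The other main
tool is an operation that replaces two summands by their sum modulo \(1\) and an
independent coin, which stands in for the carry.

Section~\ref{sec:prelim} collects known facts. Section~\ref{sec:residue} studies
the laws conditioned on the residue, and Section~\ref{sec:merge} the merging
operation. The main theorem is stated and proved in Section~\ref{sec:main}.
Section~\ref{sec:alphabets} shows how the finite alphabets arise and says what
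remains open.

\section{Preliminaries}
\label{sec:prelim}

Logarithms are natural, \(h\) is differential entropy, \(H\) is Shannon entropy,
and \(m=n-1\). Random variables that are added together are independent. An input
\(X\) is \emph{symmetric} if \(1-X\) has the same law. We write
\(\Delta f(y)=f(y+1)-f(y)\), and \(Q\) is the \(1\)-periodic function equal to
\(x(1-x)\) on \([0,1]\). The density of \(N\) is \(\varphi\), and
\begin{equation}
\omega_k=2\pi k,\qquad w_k=e^{-\sigma^2\omega_k^2}.
\end{equation}
For a vector \(p\), we denote by \(Z_p\) a sum of independent \(\Ber(p_i)\)
variables, and call it a \emph{Bernoulli sum}. We use three theorems about such
sums, due to \citet{hoeffding}, \citet{darroch} and \citet{hillion+johnson}.

\begin{theorem}[Hoeffding]
\label{thm:hoeffding}
If \(p\in[0,1]^m\) has average \(p_*\) and \(f\) is convex on
\(\{0,\ldots,m\}\), then \(\E f(Z_p)\le\E f(\Bin(m,p_*))\).
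\end{theorem}

\begin{theorem}[Darroch]
\label{thm:darroch}
A Bernoulli sum is unimodal, and each of its modes differs from its mean by less
than \(1\).
\end{theorem}

\begin{theorem}[Hillion--Johnson]
\label{thm:HJ}
The function \(p\mapsto H(Z_p)\) is concave.
\end{theorem}

We also use the estimates
\begin{equation}
\label{eq:known}
H(B_m)=\tfrac12\log\tfrac{\pi e m}{2}+O(m^{-2}),\qquad
H(K)\le\tfrac12\log\big(2\pi e(\Var K+\tfrac1{12})\big),
\end{equation}
the second for any integer-valued \(K\) \citep{adell,cover+thomas}, and the
variational bound for relative entropy,
\begin{equation}
\label{eq:DV}
\KL(Y\|Y')\ge\E f(Y)-\log\E e^{f(Y')}.
\end{equation}

For \(p\in[0,1]^m\) let \(M(p)=\max_X h(X+Z_p+N)\), where \(X\) takes values in
\(\A\). Thus \(M_n^*=M(\frac12,\ldots,\frac12)\). The next lemma is the usual
optimality condition for a single user \citep{smith}.

\begin{lemma}
\label{lem:KKT}
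The maximizing density \(q_p\) of \(X+Z_p+N\) is unique. The function
\(G_p(y)=-\E\log q_p(y+N)\) is continuous in \((p,y)\), and
\begin{equation}
\label{eq:KKT}
\E G_p(x+Z_p)\le M(p)\quad\text{for all }x\in\A,
\end{equation}
with equality at \(x=0\) and \(x=1\). Moreover, every bounded \(S\) satisfies
\begin{equation}
\label{eq:gibbs}
h(S+N)\le\E G_p(S).
\end{equation}
\end{lemma}

\begin{proof}
For fixed \(n\) and \(\sigma\), all output densities lie between constant
multiples of two fixed Gaussian densities. Hence the entropy is weakly continuous
in the inputs, and all our maxima are attained. Uniqueness follows from strict
concavity, and continuity from uniqueness and compactness. Differentiating in the
direction of the point mass at \(x\) gives \eqref{eq:KKT}, with equality on the
support of the maximizer. That support contains \(0\) and \(1\), since otherwise a
translate of the maximizer would give a second maximizing density. Finally,
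\eqref{eq:gibbs} is the nonnegativity of relative entropy.
\end{proof}

\section{Residue-conditioned laws}
\label{sec:residue}

For \(a\in\mathbb R\), let \(W_a\) be the discrete Gaussian variable with
\(\Prob(W_a=j)\propto\varphi(j-a)\), \(j\in\mathbb Z\). Jacobi's identity
\begin{equation}
\label{eq:jacobi}
\sum_{j\in\mathbb Z}t^{j^2}z^j=\prod_{l\ge1}(1-t^{2l})(1+t^{2l-1}z)(1+t^{2l-1}z^{-1}),
\end{equation}
with \(t=e^{-1/(2\sigma^2)}\), shows that \(W_a\) has the law of
\(\sum_{l\ge1}(\xi_l^+-\xi_l^-)\), where the \(\xi_l^\pm\) are independent
Bernoulli variables with odds \(e^{(\pm a-l+1/2)/\sigma^2}\). So \(W_a\) is a
limit, in total variation and in the first two moments, of integer translates of
Bernoulli sums. Its variance is the sum of the logistic density over a lattice of
spacing \(\sigma^{-2}\). That density is unimodal with maximum \(1/4\), so
\(\Var W_a\le\sigma^2+\frac14\). The mean \(\E W_a\) increases with \(a\),
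satisfies \(\E W_{a+1}=\E W_a+1\), and equals \(a\) when \(2a\in\mathbb Z\). In
particular \(|\E W_a-a|\le\frac12\).

Let \(X\) take values in \([0,1]\). Let \(\rho\) be the density of \(X+N\), let
\(\Theta\) be its fractional part, and let \(V_\theta\) be its integer part
conditioned on \(\Theta=\theta\). For a Bernoulli sum \(Z\), the chain rule gives
\begin{equation}
\label{eq:chain}
h(X+Z+N)=h(\Theta)+\int H(Z+V_\theta)\,\Prob(\Theta\in d\theta).
\end{equation}
The law of \(V_\theta\) is a mixture of the laws of \(W_{x-\theta}\),
\(x\in[0,1]\). Each of its exponential tilts is again a mixture of laws of \(W_a\)
with \(a\) in an interval of length \(1\), and so has variance at most
\(\sigma^2+\frac12\). Therefore
\begin{equation}
\label{eq:subgaussian}
|\E V_\theta|\le1,\qquad
\log\E e^{t(V_\theta-\E V_\theta)}\le\tfrac12(\sigma^2+\tfrac12)t^2.
\end{equation}
A first consequence is a noisy form of the Shepp--Olkin--Mateev theorem.

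\begin{corollary}
\label{cor:SO}
For all \(p\in[0,1]^n\) and \(\sigma>0\), we have \(h(Z_p+N)\le h(B_n+N)\).
\end{corollary}

\begin{proof}
Take \(X=0\) in \eqref{eq:chain}. Entropy on \(\mathbb Z\) is continuous along
convergent sequences of laws with bounded second moments. Hence
\(H(Z_p+W_{-\theta})\) is concave in \(p\) by Theorem~\ref{thm:HJ}. So
\(h(Z_p+N)\) is concave, and it is unchanged when all the \(p_i\) are replaced by
\(1-p_i\).
\end{proof}

The density of \(X+Z+N\) need not be log-concave, because it has a periodic
ripple. The difference operator \(\Delta\) removes the ripple.

\begin{proposition}
\label{prop:regular}
Let \(X\) take values in \([0,1]\), let \(Z\) be a Bernoulli sum, let \(e^{-g}\)
be the density of \(X+Z+N\), and put \(G(y)=\E g(y+N)\). If
\(\sigma\ge\sigma_0>0\), then
\begin{equation}
\label{eq:regular}
(\Delta G)'>0,\qquad |(\Delta G)''|\le\frac{C_0}{\sigma}\,(\Delta G)',
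\end{equation}
where \(C_0=C_0(\sigma_0)\) depends only on \(\sigma_0\).
\end{proposition}

\begin{proof}
We first show that \(\Delta g\) is nondecreasing. For \(y<y'\) and
\(x,x'\in[0,1]\),
\[
\frac{\varphi(y'-x)\,\varphi(y+1-x')}{\varphi(y-x)\,\varphi(y'+1-x')}
=e^{(y'-y)(1+x-x')/\sigma^2}\ge1 .
\]
Averaging the numerator and the denominator over \(x\) and \(x'\) shows that
\(\alpha(y)=\rho(y)/\rho(y+1)\) is nondecreasing. Adding a \(\Ber(p)\) variable
replaces \(\alpha(y)\) by \((1-p+p\alpha(y-1))/(p+(1-p)/\alpha(y))\), which is
again nondecreasing. Hence \(\nu=(\Delta g)'\ge0\).

Next we locate \(\Delta g\). Let \(L(t)=\log\E e^{t(Z+N)}\), let \(t(\cdot)\) be
the inverse function of \(L'\), and let \(f\) be the density of \(Z+N\). The
sequence \(k\mapsto e^{tk}f(y+k)\) is proportional to the law of
\(Z'+W_{\sigma^2t-y}\), where \(Z'\) is the tilted Bernoulli sum. The mean of this
law is within \(\frac12\) of \(L'(t)-y\). For \(t=t(y-1)\) the mean is negative, so
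\(e^tf(y+1)\le f(y)\) by Theorem~\ref{thm:darroch} and a passage to the limit. For
\(t=t(y+2)\) the mean exceeds \(1\), and the reverse inequality holds. Replacing
\(y\) by \(y-x\) and averaging over the law of \(X\), we obtain
\begin{equation}
\label{eq:locate}
t(y-2)\le\Delta g(y)\le t(y+2).
\end{equation}

Since \(L''\ge\sigma^2\) and \(|L'''|\le L''\), the function \(1/t'\) is
\(1\)-Lipschitz and at least \(\sigma^2\). Thus \(t'(y+u)/t'(y)\) and its
reciprocal are at most \(1+|u|/\sigma^2\). With \(\kappa_j=1+(5|j|+7)/\sigma^2\),
\eqref{eq:locate} gives
\[
\kappa_j^{-1}t'(y)\le\int_{5j}^{5j+5}\nu(y+u)\,du\le9\kappa_jt'(y),\qquad j\in\mathbb Z .
\]
Now
\[
(\Delta G)'(y)=\int\nu(y+u)\varphi(u)\,du,\qquad
(\Delta G)''(y)=\int\nu(y+u)\frac{u}{\sigma^2}\varphi(u)\,du .
\]
On each interval \([5j,5j+5]\), bound \(\varphi(u)\) below by its minimum and
\(|u|\varphi(u)\) above by its maximum. Summing over \(j\) gives
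\((\Delta G)'\ge C^{-1}t'\) and \(|(\Delta G)''|\le Ct'/\sigma\), with \(C\)
depending only on \(\sigma_0\).
\end{proof}

Next we bound the conditional entropies in \eqref{eq:chain} from below. The
difference \(H(B_m+V_\theta)-H(B_m)\) is the average of
\(\KL(B_m+j\,\|\,B_m+V_\theta)\) over the values \(j\) of \(V_\theta\). By
\eqref{eq:DV} with linear \(f\), and by \eqref{eq:subgaussian}, it is at least
\(2\Var V_\theta/(m+4\sigma^2+2)\). With \eqref{eq:known} this gives
\begin{equation}
\label{eq:lower}
H(B_m+V_\theta)\ge\tfrac12\log\tfrac{\pi em}{2}+\tfrac2m\Var V_\theta
-O\big((1+\sigma^4)m^{-2}\big).
\end{equation}
We can now show that biased coins do not help, even in the presence of an
arbitrary extra summand.

\begin{proposition}
\label{prop:fair}
For every \(\sigma_0>0\) there is \(m_0(\sigma_0)\) such that, if \(m\ge m_0\) and
\(\sigma_0\le\sigma\le\sqrt{\log m}\), then \(M(p)\le M_n^*\) for all
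\(p\in[0,1]^m\) and every \(\A\).
\end{proposition}

\begin{proof}
Let \(p'=(p_*,\ldots,p_*)\), where \(p_*\) is the average of \(p\). By
Proposition~\ref{prop:regular}, \(k\mapsto G_{p'}(x+k)\) is convex on
\(\mathbb Z\). Theorem~\ref{thm:hoeffding} and Lemma~\ref{lem:KKT} then give
\(M(p)\le M(p')\). So from now on \(p\) is a scalar, \(\bar p=1-p\), and we study
\(F(p,\mu)=h(X+\Bin(m,p)+N)\), where \(\mu\) is the law of \(X\).

If \(|p-\frac12|>m^{-1/2}\), then \eqref{eq:known} gives
\[
H(\Bin(m,p)+V_\theta)\le\tfrac12\log\tfrac{\pi em}{2}
+\tfrac2m\big(\Var V_\theta-\tfrac{11}{12}\big).
\]
So \(F(p,\mu)\le F(\frac12,\mu)\) for large \(m\), by \eqref{eq:chain} and
\eqref{eq:lower}. We show that \(F\) is jointly concave on
\(|p-\frac12|\le m^{-1/2}\). This completes the proof, since \(F\) is invariant
under \((p,X)\mapsto(\bar p,1-X)\).

\emph{The second derivative.}
We have \(F=-\int_0^1\sum_ku(k)\log u(k)\,d\theta\), where \(u=\Bin(m,p)*v\) and
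\(v(j)=\rho(\theta+j)\). Move along a segment on which \(p\) has velocity \(b\)
and \(v\) has velocity \(\dot v\). Gaussian decay justifies termwise
differentiation. Fix \(\theta\). By homogeneity we may assume that \(v\) is the
law of \(V=V_\theta\). Put \(A=\Bin(m-1,p)*v\), \(\dot A=\Bin(m-1,p)*\dot v\),
\(\dot u=\Bin(m,p)*\dot v\), \(s=\partial_pu/u\), and
\[
\xi(k)=m\log\frac{u(k)}{u(k+1)}-\bar p\,s(k)-p\,s(k+1).
\]
We have \(u(k)=\bar pA(k)+pA(k-1)\) and \(\partial_pu(k)=m(A(k-1)-A(k))\), and
likewise for \(\dot u\). Summation by parts shows that the second derivative of
\(-\sum u\log u\) equals
\[
b^2\Big(\sum\xi\,\partial_pA-\frac1m\sum us^2\Big)+2b\sum\xi\dot A-\sum\frac{\dot u^2}{u}.
\]
Suppose that \(\Xi\) grows at most exponentially and satisfies
\(\bar p\,\Xi(k)+p\,\Xi(k+1)=\xi(k)\). Then \(\sum\xi\dot A=\sum\Xi\dot u\).
Completing the square, we see that the second derivative is at most
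\begin{equation}
\label{eq:hessian}
b^2\Big(\sum\xi\,\partial_pA-\frac1m\sum us^2+\sum u\,\Xi^2\Big).
\end{equation}
We show that the bracket is at most \(-4+o(1)\), uniformly in \(p\), \(\mu\),
\(\theta\) and \(\sigma\).

\emph{Expansion of \(\xi\).}
Let \(K=B+V\) with \(B\sim\Bin(m,p)\), and let \(y_k=\E[B\mid K=k]/m-p\). Then
\(p+y_k=pA(k-1)/u(k)\) and \(s(k)=my_k/(p\bar p)\). Hence
\begin{equation}
\label{eq:xi}
\frac{\xi(k)}m=\log\Big(1+\frac{y_{k+1}}p\Big)-\log\Big(1-\frac{y_k}{\bar p}\Big)
-\frac{y_k}p-\frac{y_{k+1}}{\bar p}.
\end{equation}
Put \(z_k=2(k-mp)/\sqrt m\) and \(\ell=\log m\), and let \(|z_k|\le3\ell\). The
ratio \(\Prob(B=k-j)/\Prob(B=k)\) is \(1+O(\ell^3m^{-1/2})\) for \(|j|\le\ell^2\).
By log-concavity it is at most \(\exp(O(|j|\ell m^{-1/2}))\) for all \(j\). With
\eqref{eq:subgaussian} this gives \(\E[V\mid K=k]=\E V+O(\ell^4m^{-1/2})\), that
is,
\begin{equation}
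\label{eq:yk}
y_k=\frac{k-mp-\E V}{m}+O(\ell^4m^{-3/2}).
\end{equation}
Let \(\beta=\sqrt m\,(p-\frac12)\in[-1,1]\) and
\(P(z)=\frac23z^3-2z+\beta(4z^2-8)\). Then
\begin{equation}
\label{eq:xi-approx}
|\xi(k)-m^{-1/2}P(z_k)|\le Cm^{-3/4}e^{2|z_k|}\qquad\text{for all }k\in\mathbb Z .
\end{equation}
For \(|z_k|\le2\ell\), this follows by expanding \eqref{eq:xi} to third order and
inserting \eqref{eq:yk}. For \(|z_k|>2\ell\) a crude bound suffices. The
logarithmic derivative of the output density at \(y\) is at most
\((|y|+n)/\sigma^2\) in absolute value, so \(|\xi(k)|\le Cm^2(1+|z_k|)\), while
\(e^{3|z_k|/2}\ge m^3\).

\emph{The three sums.}
Let \(\mathcal N\) be standard normal. The variable \(z_K\) converges in law to
\(\mathcal N\) and has bounded exponential moments of every order. The same holds
with \(B'\sim\Bin(m-1,p)\) in place of \(B\). By \eqref{eq:xi-approx},
\[
\sum\xi\,\partial_pA=\E\Big[\frac{B'-(m-1)p}{p\bar p}\,\xi(B'+V)\Big]
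=2\,\E[\mathcal NP(\mathcal N)]+o(1)=o(1).
\]
By \eqref{eq:yk}, \(m^{-1}\sum us^2\ge4-o(1)\). Finally, write
\(\Xi(k)=m^{-1/2}P(z_k)+\Xi_1(k)\), and solve for \(\Xi_1\) in both directions from
\(\Xi_1(\lfloor mp\rfloor)=0\). The source term of this recursion is
\(O(m^{-3/4}e^{2|z_k|})\). Each step multiplies the previous value by at most
\(e^{5/\sqrt m}\) in modulus, and \(k\) is reached in at most
\(\frac12\sqrt m\,|z_k|+1\) steps. Hence \(|\Xi(k)|\le Cm^{-1/4}e^{5|z_k|}\), and
\(\sum u\,\Xi^2=o(1)\). So \eqref{eq:hessian} is nonpositive for large \(m\).
\end{proof}

\section{Merging two summands}
\label{sec:merge}

We bound \(\E G_p(S_n)\) in \eqref{eq:gibbs} by repeatedly replacing two summands
with their sum modulo \(1\) and an independent coin. This preserves the law of the
residue, so only \(\Delta G_p\) matters. For symmetric inputs it is enough that
this function is monotone.

\begin{proposition}
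\label{prop:symmetric}
Let \(G\) be continuous, with \(G(n-y)=G(y)\) and \(\Delta G\) nondecreasing. If
\(X_1,\ldots,X_n\) are symmetric with values in \(\A\), then
\(\E G(S_n)\le\E G(X+B_m)\), where \(X\) is the symmetric variable with values in
\(\A\) that has the same law modulo \(1\) as \(S_n\).
\end{proposition}

\begin{proof}
Let \(\Psi(y)=\E G(y+X_3+\cdots+X_n)\) and \(D=\Delta\Psi\). Then \(D\) is
nondecreasing and \(D(1-x)=-D(x)\). Write \(X_1+X_2=\theta+\chi\) with
\(\theta\in[0,1]\) and \(\chi\in\{0,1\}\), choosing \(\chi\) by a fair coin when
the sum is \(1\). Then \(\theta\) is symmetric with values in \(\A\), and
\[
\E\Psi(X_1+X_2)-\E\Psi(\theta+B_1)=\E\big[(\chi-\tfrac12)D(\theta)\big]
=\tfrac12\E D(|X_1+X_2-1|).
\]
Condition on \(a=|X_1-\frac12|\) and \(b=|X_2-\frac12|\). The right side becomes
\(\frac14\big(D(|a-b|)-D(1-a-b)\big)\), which is nonpositive because
\(a,b\le\frac12\). Now merge \(\theta\) with \(X_3\) in the same way, and
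continue.
\end{proof}

Without symmetry we must also keep track of the means. Call \(\mu\) a
\emph{generalized input} if it is a probability measure on \(\A\) plus a real
multiple of \(\delta_1-\delta_0\). Such a measure is nonnegative on \((0,1)\), and
is determined by its mean and its image modulo \(1\). Because \eqref{eq:KKT} is an
equality at both endpoints,
\begin{equation}
\label{eq:KKT-general}
\int\E G_p(x+Z_p)\,\mu(dx)\le M(p)
\end{equation}
for every generalized input.

Let \(\mu\) be a generalized input with mean \(a\), let \(\nu\) be a probability
measure on \(\A\) with mean \(b\), and let \(t\in[0,1]\). Their \emph{\(t\)-merger}
is the generalized input \(\mu'\) with mean \(a+b-t\) that agrees with
\(\mu*\nu\) modulo \(1\). Put
\[
R(x,y)=\min\{xy,\,(1-x)(1-y)\},\qquad x,y\in[0,1].
\]
Direct calculation gives
\begin{equation}
\label{eq:R}
Q(x)+Q(y)-Q(x+y)=2R(x,y)\ge2Q(x)Q(y).
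\end{equation}

\begin{lemma}
\label{lem:merge}
Suppose that \(D=\Delta\Psi\) satisfies \(D'>0\) and \(|D''|\le\eta D'\) on
\([0,1]\). Put \(c=D(1)-D(0)\), \(f(x)=D(x)-D(0)-cx\) and \(\kappa=\eta e^\eta\).
Then
\begin{equation}
\label{eq:merge}
\int\Psi\,d(\mu*\nu)-\int\Psi\,d(\mu'*\Ber(t))=J(t)+\iint k_t\,d\mu\,d\nu,
\end{equation}
where
\[
J(t)=c(t-a)(t-b)+(b-t)\int f\,d\mu+(a-t)\int f\,d\nu
\]
and the kernel \(k_t(x,y)\) vanishes if \(x\) or \(y\) belongs to \(\{0,1\}\).
Moreover:
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item \(|f|\le\kappa cQ/2\) on \([0,1]\), and \(k_t\le-(1-2\kappa)cR\);
\item the minimum of \(J(t)\) over \(t\) between \(a\) and \(b\) is at most
\(\frac14\kappa^2c\iint R\,d\mu\,d\nu\);
\item the total variation of \(k_t(\cdot,y)\) is at most \(2(1+3\kappa)cQ(y)\), and
\[
\int_0^1k_t(x,y)\,dx\le-\tfrac12e^{-\eta}cQ(y)+(t-\tfrac12)f(y).
\]
\end{enumerate}
\end{lemma}

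\begin{proof}
Write \(x+y=\theta+\chi\), where \(\chi=1\) if \(x+y>1\) and \(\chi=0\) otherwise.
Let \(\langle\cdot\rangle\) denote integration against \(\mu\otimes\nu\). Then
\(\mu'\) is the image of \(\mu\otimes\nu\) under \(\theta\), plus
\(\langle\chi-t\rangle(\delta_1-\delta_0)\). So the left side of \eqref{eq:merge}
is
\[
\langle(\chi-t)D(\theta)\rangle-\langle\chi-t\rangle(D(0)+tc)
=\big\langle(\chi-t)\big(c(\theta-t)+f(\theta)\big)\big\rangle .
\]
Since \((\chi-t)(\theta-t)=(x-t)(y-t)-R(x,y)\), this proves \eqref{eq:merge} with
\[
k_t(x,y)=(\chi-t)f(\theta)-(y-t)f(x)-(x-t)f(y)-cR(x,y).
\]
For \(x+y\le1\) and \(x+y>1\) respectively, \(k_t+cR\) equals
\begin{equation}
\label{eq:kernel}
\begin{gathered}
-t\big[f(x+y)-f(x)-f(y)\big]-yf(x)-xf(y),\\
(1-t)\big[f(x+y-1)-f(x)-f(y)\big]+(1-y)f(x)+(1-x)f(y).
\end{gathered}
\end{equation}
As \(f(0)=f(1)=0\), the kernel is continuous and vanishes on the boundary of the
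square.

(a) The hypothesis gives \(e^{-\eta}c\le D'\le e^\eta c\). Hence
\(|f''|\le\kappa c\), \(|f'|\le\kappa c\) and \(|f|\le\kappa cQ/2\). In each line of
\eqref{eq:kernel} the square bracket is a second difference of \(f\), of modulus at
most \(\kappa cR\). Each of the other two terms has modulus at most
\(\kappa cR/2\).

(b) Let \(\alpha=|\int f\,d\mu|/c\), \(\beta=|\int f\,d\nu|/c\) and \(d=|a-b|\). If
\(t\) lies between \(a\) and \(b\) and \(x=|t-b|\), then
\[
J(t)/c\le-x(d-x)+x\alpha+(d-x)\beta=\alpha\beta-(x-\beta)(d-x-\alpha).
\]
Take \(x=d\beta/(\alpha+\beta)\), or \(x=0\) if \(\alpha=\beta=0\). The last product
is then nonnegative, so \(J(t)\le c\alpha\beta\). Now apply (a) and \eqref{eq:R}.

(c) By \eqref{eq:kernel}, \(|\partial_xk_t|\) is at most \((1+3\kappa)cy\) for
\(x<1-y\), and at most \((1+3\kappa)c(1-y)\) for \(x>1-y\). This bounds the
variation. Also,
\[
\int_0^1k_t(x,y)\,dx=\int_0^yD-y\int_0^1D+(t-\tfrac12)f(y).
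\]
The first two terms together vanish at \(y=0\) and \(y=1\), and have second
derivative \(D'\ge e^{-\eta}c\). This gives the last inequality.
\end{proof}

\begin{proposition}
\label{prop:reduction}
There is \(p\in[0,1]^m\) with \(h(S_n+N)\le M(p)\) in each of the following cases.
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item \(\sigma\ge\sigma_1:=\max\{1,4C_0(1)\}\), and the inputs in \(\A\) are arbitrary.
\item \(\sigma\ge\sigma_0>0\) and
\(\sup_{x\in[0,1]}|\Prob(X_1\le x)-x|\le\varepsilon\), where \(\varepsilon>0\)
depends only on \(\sigma_0\).
\end{enumerate}
\end{proposition}

\begin{proof}
Let \(X_j\) have law \(\nu_j\) and mean \(b_j\). Given \(p=(p_2,\ldots,p_n)\), put
\[
\Psi_j(y)=\E G_p\big(y+Z_{(p_2,\ldots,p_{j-1})}+X_{j+1}+\cdots+X_n\big),
\qquad 2\le j\le n .
\]
The inequalities \eqref{eq:regular} survive averaging over translates, so
Lemma~\ref{lem:merge} applies to \(\Psi_j\) with \(\eta=C_0/\sigma\). Let
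\(\mu_1=\nu_1\), and let \(\mu_j\) be the \(p_j\)-merger of \(\mu_{j-1}\) and
\(\nu_j\). Let \(d_j\) be the difference \eqref{eq:merge} for this merger and the
function \(\Psi_j\). The sum of the \(d_j\) telescopes, so \eqref{eq:gibbs} and
\eqref{eq:KKT-general} give
\[
h(S_n+N)\le\E G_p(S_n)\le M(p)+d_2+\cdots+d_n .
\]
It remains to choose \(p\) so that all \(d_j\le0\).

(a) Here \(\eta\le\frac14\), so \(\kappa\le\frac13\). The best choice of \(p_j\)
depends on \(G_p\), and so we look for a fixed point. Given \(p\), define \(p'\) as
follows. Start with \(\mu'_1=\nu_1\). For \(j=2,\ldots,n\), form the function \(J\)
from \(\Psi_j\), \(\mu'_{j-1}\) and \(\nu_j\). Let \(p'_j\) minimize it between the
means of \(\mu'_{j-1}\) and \(\nu_j\), and let \(\mu'_j\) be the \(p'_j\)-merger of
these two measures. All means stay in \([0,1]\). Each \(J\) is a strictly convex
quadratic whose coefficients depend continuously on \(p\), so \(p\mapsto p'\) is a
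continuous self-map of \([0,1]^m\). By Brouwer's theorem it has a fixed point. At
that point, parts (a) and (b) of Lemma~\ref{lem:merge} give
\[
d_j\le-c\big(1-2\kappa-\tfrac14\kappa^2\big)\iint R\,d\mu_{j-1}\,d\nu_j\le0 .
\]

(b) Take \(p_j=b_j\) and \(\eta=C_0/\sigma_0\). Every \(\mu_j\) then has mean
\(b_1\), and \(|b_1-\frac12|\le\varepsilon\). Modulo \(1\), the measure \(\mu_1\)
gives each arc a mass within \(2\varepsilon\) of its length. Convolution preserves
this property, so every \(\mu_j\) has it. Integrating by parts and using
Lemma~\ref{lem:merge}(c), we get
\[
d_j\le(b_1-\tfrac12)\int f\,d\nu_j
+c\big(4\varepsilon(1+3\kappa)-\tfrac12e^{-\eta}\big)\E Q(X_j).
\]
Since \(|f|\le\kappa cQ/2\), this is nonpositive when \(\varepsilon\) is small
enough in terms of \(\sigma_0\).
\end{proof}

\section{The maximum entropy theorem}
\label{sec:main}

\begin{theorem}
\label{thm:main}
Let \(X_1,\ldots,X_n\) be independent with values in \(\A\), where \(\A=[0,1]\) or
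\(\A=\A_r\), and let \(\sigma>0\). Then
\begin{equation}
\label{eq:main}
h(S_n+N)\le\max_Xh(X+B_{n-1}+N),
\end{equation}
with \(X\) ranging over variables with values in \(\A\), in each of the following
cases.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item The \(X_i\) are symmetric.
\item \(\sigma\ge\sigma_*\), where \(\sigma_*\) is an absolute constant.
\item \(\A=[0,1]\), \(\sigma\ge\sigma_0\) and \(n\ge n_0(\sigma_0)\), where
\(\sigma_0>0\) is arbitrary.
\end{enumerate}
Equality is attained with \(n-1\) variables uniform on \(\{0,1\}\) and one
symmetric variable. Moreover, for \(\A=[0,1]\), fixed \(\sigma\) and
\(n\to\infty\), the sum capacity is
\begin{equation}
\label{eq:capacity}
M_n-h(N)=\frac12\log\Big(1+\frac n{4\sigma^2}\Big)
-\frac1n\bigg(\frac13+\sum_{k\ge1}\frac{e^{-4\pi^2\sigma^2k^2}}{\pi^2k^2}+o(1)\bigg).
\end{equation}
\end{theorem}

The proof needs two more propositions. The first covers the range in which \(n\) is
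too small for Proposition~\ref{prop:fair}.

\begin{proposition}
\label{prop:binary}
If \(\sigma\ge1\) and \(n+1\le e^{2\pi^2\sigma^2}/30\), then \(M_n=h(B_n+N)\).
\end{proposition}

\begin{proof}
Let \(p=\E S_n/n\), which we may assume to lie in \((0,1)\). Let \(B\sim\Bin(n,p)\),
and let \(e^{-g}\) be the density of \(B+N\). It suffices to show that \(g\) is
convex. Indeed, replacing each \(X_i\) by a Bernoulli variable with the same mean
then does not decrease \(\E g(S_n+N)\). Theorem~\ref{thm:hoeffding} and
Corollary~\ref{cor:SO} now give
\[
h(S_n+N)\le\E g(S_n+N)\le h(B+N)\le h(B_n+N).
\]

We have \(g''(y)=\sigma^{-2}-\sigma^{-4}\Var(B\mid B+N=y)\). Put
\(\alpha=4/(n+1)\) and \(\tau^{-2}=\sigma^{-2}+\alpha\). From
\(\log(1+1/k)\ge2/(2k+1)\) it follows that \(\binom nke^{\alpha k^2/2}\) is
log-concave in \(k\). So the conditional law of \(B\) is a log-concave multiple of
every law proportional to \(e^{-(k-a)^2/(2\tau^2)}\). Choose \(a\) so that the two
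means agree. The difference of the two laws then has the sign pattern \(-,+,-\), so
the conditional law has the smaller variance \citep[cf.][]{whitt}. Thus
\[
\Var(B\mid B+N=y)\le\tau^2+\tau^4(\log\vartheta)''(a),\qquad
\vartheta(a)=\sum_{k\in\mathbb Z}e^{-(k-a)^2/(2\tau^2)}.
\]
By Poisson summation and \eqref{eq:jacobi}, \(\vartheta(a)\) is proportional to
\(\prod_{l\ge1}|1+t^{2l-1}e^{2\pi ia}|^2\), where \(t=e^{-2\pi^2\tau^2}\). Hence
\((\log\vartheta)''\le8\pi^2t(1-t)^{-2}(1-t^2)^{-1}\). If \(t\le1/(25(n+1))\), this
is at most \(\alpha\), and the conditional variance is at most
\(\tau^2(1+\alpha\sigma^2)=\sigma^2\), as required.

With \(x=n+1\), the condition on \(t\) reads
\(\sigma^{-2}+4/x\le2\pi^2/\log(25x)\). For \(2\le x\le8\) the left side is at most
\(3\) and the right side exceeds \(3.7\). For \(8\le x\le1000\) the corresponding
numbers are \(1.5\) and \(1.9\). For \(x\ge1000\), use
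\(\sigma^{-2}\le2\pi^2/\log(30x)\) and \(4/x\le2\pi^2\log(1.2)/\log^2(30x)\).
\end{proof}

Proposition~\ref{prop:binary} applies to every subset of the users at once. So, under
its hypotheses, the capacity region consists of the nonnegative rate vectors with
\(\sum_{i\in I}R_i\le h(B_{|I|}+N)-h(N)\) for all \(I\subseteq\{1,\ldots,n\}\). At
\(\sigma=1\) this covers all \(n\le10^7\).

The second proposition concerns large \(n\). Let \(\A=[0,1]\) and put
\[
\Gamma_n=n\Big(\tfrac12\log\big(2\pi e(\tfrac n4+\sigma^2)\big)-M_n\Big),\qquad
\gamma=\sum_{k\ne0}\frac{w_k}{\omega_k^2}.
\]
We first record two general bounds. If \(X\) is symmetric, the average of
\(\Var V_\theta\) is \(\frac14-\E Q(X)+\sigma^2-\Var\E[X+N\mid\Theta]\). So
\eqref{eq:chain} and \eqref{eq:lower} give
\begin{equation}
\label{eq:Gamma-upper}
\Gamma_n\le-nh(\Theta)+\frac{2n}m\big(\E Q(X)+\Var\E[X+N\mid\Theta]\big)
+O\Big(\frac{1+\sigma^4}n\Big).
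\end{equation}
In the other direction, take maximizing inputs and let \(Y=S_n+N\). Let \(Y^*\) be
Gaussian with the same mean and variance. Put \(\lambda_i=\E Q(X_i)\) and
\(\Lambda=\sum_i\lambda_i\). Then
\begin{equation}
\label{eq:Gamma-lower}
\Gamma_n\ge\frac{2n}{n+4\sigma^2}\Big(\frac n4-\Var S_n\Big)+n\KL(Y\|Y^*),\qquad
\frac n4-\Var S_n\ge\Lambda .
\end{equation}
If \(\Gamma_n\) is bounded and \(\sigma^2=o(n)\), it follows that \(\Lambda\) is
bounded and \(\Var Y\sim n/4\). Pinsker's inequality then gives, for each \(k\ne0\),
\begin{equation}
\label{eq:pinsker}
|\E e^{i\omega_kS_n}|^2=O\big(1/(nw_k)\big).
\end{equation}

\begin{proposition}
\label{prop:asymptotic}
Let \(\A=[0,1]\), and let \(n\to\infty\) with \(\sigma\) in a compact subset of
\((0,\infty)\). Then \(\Gamma_n=\frac13+2\gamma+o(1)\). Any maximizing inputs can be
labeled so that \(X_1\) converges to the uniform law on \([0,1]\) in Kolmogorov
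distance.
\end{proposition}

\begin{proof}
If \(X\) is uniform, so is \(\Theta\), and the \(k\)-th Fourier coefficient of
\(\E[X+N\mid\Theta]\) has modulus \(\sqrt{w_k}/|\omega_k|\) for \(k\ne0\). Hence
\eqref{eq:Gamma-upper} gives \(\Gamma_n\le\frac13+2\gamma+o(1)\). Now take maximizing
inputs. By \eqref{eq:pinsker}, \(S_n\) is asymptotically uniform modulo \(1\).

\emph{Symmetrization.}
Let \(\tilde X_j\) equal \(X_j\) or \(1-X_j\) according to independent fair coins,
and let \(\tilde S_n=\sum_j\tilde X_j\). Fix \(k\ne0\) and put
\[
u_j=\E e^{i\omega_kX_j},\quad v_j=\E(X_j-\E X_j)e^{i\omega_kX_j},\quad
C_k=\E(S_n-\E S_n)e^{i\omega_kS_n}.
\]
Mark the corresponding quantities for the \(\tilde X_j\) with tildes. Then
\[
C_k=\sum_jv_j\prod_{l\ne j}u_l,\qquad \tilde u_j=\operatorname{Re}u_j,\qquad
\tilde v_j=i\operatorname{Im}\big(v_j+(\E X_j-\tfrac12)u_j\big).
\]
In particular \(\tilde S_n\) is also asymptotically uniform modulo \(1\). Since
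\(|e^{i\omega_kx}-1|\le2|\omega_k|Q(x)\), each of \(|1-u_j|\), \(|v_j|\) and
\(|\tilde v_j|\) is at most \(2|\omega_k|\lambda_j\). So \(\sum_j|1-u_j|\) is
bounded, while \(\prod_ju_j\to0\). Hence \(u_j\to0\) for some index \(j=j(n,k)\).
All terms of \(C_k\) and \(\tilde C_k\) other than the \(j\)-th add up to \(o(1)\),
and therefore
\begin{equation}
\label{eq:C}
|\tilde C_k|\le|C_k|+o(1),\qquad |C_k|,\,|\tilde C_k|\le2|\omega_k|\Lambda .
\end{equation}
Label the inputs so that \(\lambda_1\) is the largest of the \(\lambda_j\). The case
\(k=1\) shows that \(\lambda_1\ge1/(4\pi)-o(1)\).

\emph{The relative entropy.}
Fix \(k_0\), and let
\(T(y)=\sum_{0<|k|\le k_0}\sqrt{w_k}\,\overline{C_k}\,e^{i\omega_ky}\). This function
is real and uniformly bounded. Apply \eqref{eq:DV} to
\(f(y)=(y-\E Y)T(y)/\Var Y\). With \(\|T\|^2=\sum_{0<|k|\le k_0}w_k|C_k|^2\), we have
\[
\E f(Y)=\frac{\|T\|^2+o(1)}{\Var Y},\qquad
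\log\E e^{f(Y^*)}=\frac{\|T\|^2+o(1)}{2\Var Y}.
\]
The second formula holds because \(\E f(Y^*)\) is exponentially small and the cubic
remainder is \(O(n^{-3/2})\). By \eqref{eq:C} we may let \(k_0\to\infty\), and
\eqref{eq:Gamma-lower} becomes
\begin{equation}
\label{eq:half}
\tfrac12\Gamma_n\ge\Lambda+\sum_{k\ne0}w_k|C_k|^2-o(1).
\end{equation}

\emph{Merging.}
Let \(\psi(y)=\E\{y+\sqrt2N\}-\frac12\), where \(\{\cdot\}\) is the fractional part.
This function is odd and \(1\)-periodic, and its Fourier coefficients have moduli
\(w_k/|\omega_k|\). Also \(\int_0^1(x-\frac12)\psi(x)\,dx=\gamma\). Since \(1-\psi'\)
is the density of \(\sqrt2N\) modulo \(1\), we have \(\psi'\le1-\delta\) for a fixed
\(\delta\in(0,1)\). So Proposition~\ref{prop:symmetric} applies to the
\(\tilde X_j\) and to
\[
G(y)=(1-\delta)(y-\tfrac n2)^2-2(y-\tfrac n2)\psi(y).
\]
The merged variable is asymptotically uniform, so we obtain
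\[
(1-\delta)(\tfrac n4-\Lambda)-2\,\E(\tilde S_n-\tfrac n2)\psi(\tilde S_n)
\le(1-\delta)(\tfrac m4+\tfrac1{12})-2\gamma+o(1).
\]
On the other hand, \eqref{eq:C} gives
\[
2\,\E(\tilde S_n-\tfrac n2)\psi(\tilde S_n)
\le\sum_{k\ne0}\frac{2w_k|\tilde C_k|}{|\omega_k|}
\le\sum_{k\ne0}w_k|C_k|^2+\gamma+o(1).
\]
Combining these two inequalities with \eqref{eq:half}, we find
\begin{equation}
\label{eq:stability}
\tfrac12\Gamma_n\ge\tfrac16+\gamma+\delta(\Lambda-\tfrac16)-o(1).
\end{equation}

\emph{Conclusion.}
By \eqref{eq:R}, \(1-2Q(x+y)\ge(1-2Q(x))(1-2Q(y))\). Hence
\[
1-2\E Q(S_n)\ge\prod_j(1-2\lambda_j)\ge(1-2\lambda_1)\big(1-2(\Lambda-\lambda_1)\big).
\]
As \(\E Q(S_n)\to\frac16\), this says that
\(\Lambda\ge\frac16+2\lambda_1(\Lambda-\lambda_1)-o(1)\). Together with
\eqref{eq:stability} and the upper bound on \(\Gamma_n\), it gives
\(\Gamma_n=\frac13+2\gamma+o(1)\) and \(\Lambda-\lambda_1\to0\). By \eqref{eq:R},
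\(\E Q(X_2+\cdots+X_n)\le\Lambda-\lambda_1\), so \(X_2+\cdots+X_n\) tends to \(0\)
modulo \(1\) in probability. Thus \(X_1\) converges weakly to the uniform law. As the
limit is continuous, the convergence holds in Kolmogorov distance.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The function \(h(X+B_m+N)\) is concave in the law of \(X\) and invariant under
\(X\mapsto1-X\). So it has a symmetric maximizer, which proves the statement about
equality.

(i) Take \(p=(\frac12,\ldots,\frac12)\). Then \(G_p(n-y)=G_p(y)\), and \(\Delta G_p\)
is increasing by Proposition~\ref{prop:regular}. Lemma~\ref{lem:KKT} and
Proposition~\ref{prop:symmetric} give
\[
h(S_n+N)\le\E G_p(S_n)\le\E G_p(X+B_m)\le M_n^* .
\]

(ii) Choose \(\sigma_*\ge\sigma_1\) such that
\(e^{2\pi^2\sigma^2}/30-2\ge\max\{m_0(1),e^{\sigma^2}\}\) for all
\(\sigma\ge\sigma_*\). If \(n+1\le e^{2\pi^2\sigma^2}/30\), apply
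Proposition~\ref{prop:binary}. Otherwise \(m\ge m_0(1)\) and \(\sigma^2\le\log m\), so
Propositions~\ref{prop:reduction}(a) and~\ref{prop:fair} apply.

(iii) By (ii) we may assume that \(\sigma_0\le\sigma\le\sigma_*\). By
Proposition~\ref{prop:asymptotic}, maximizing inputs satisfy the hypothesis of
Proposition~\ref{prop:reduction}(b) for all large \(n\), uniformly in such \(\sigma\).
Hence \(M_n\le M(p)\) for some \(p\), and \(M(p)\le M_n^*\) for large \(n\) by
Proposition~\ref{prop:fair}.

Finally, \eqref{eq:capacity} is the first assertion of
Proposition~\ref{prop:asymptotic}.
\end{proof}

\section{On the alphabet of the exceptional summand}
\label{sec:alphabets}

For large \(\sigma\), the exceptional summand is binary in the range of
Proposition~\ref{prop:binary} and nearly uniform in that of
Proposition~\ref{prop:asymptotic}. Between the two it selects an equally spaced
alphabet, although the whole interval is available. Let \(\pi_r\) be the law on
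\(\A_r\) with mass \(1/(2r)\) at each endpoint and \(1/r\) at each other point.

\begin{theorem}
\label{thm:staircase}
Let \(\A=[0,1]\) and let \(r\ge1\) be an integer. Suppose that \(n\to\infty\) and that
\(\sqrt{\log n}/(2\pi\sigma)\) converges to a point of the open interval \((r-1,r)\).
Then
\begin{equation}
\label{eq:staircase}
M_n-h(N)=\frac12\log\Big(1+\frac n{4\sigma^2}\Big)-\frac{1-r^{-2}+o(1)}{3n},
\end{equation}
and the symmetric maximizer \(X\) in \eqref{eq:main} converges in law to \(\pi_r\).
\end{theorem}

\begin{proof}
We have \(\sigma\to\infty\), \(\sigma^2=O(\log n)\), \(nw_{r-1}\to\infty\) and
\(nw_r\to0\). Insert \(X\sim\pi_r\) in \eqref{eq:Gamma-upper}. Then
\(\E Q(X)=(1-r^{-2})/6\). The density \(f\) of \(\Theta\) tends to \(1\) uniformly, and
\[
-h(\Theta)\le\int_0^1(f-1)^2=2\sum_{j\ge1}w_{jr}=o(1/n).
\]
The function \(f(\theta)\,\E[X+N-\frac12\mid\Theta=\theta]\) has mean zero, and its
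\(k\)-th Fourier coefficient has modulus at most
\(\sqrt{w_k}(1+\sigma^2|\omega_k|)\). So \(\Var\E[X+N\mid\Theta]\to0\), and
\(\Gamma_n\le(1-r^{-2})/3+o(1)\).

For the converse we use a one-sided approximation of the classical
Markov--Stieltjes type. Hermite interpolation in the variable \(\cos2\pi x\) gives an
even trigonometric polynomial \(T\), of period \(1\) and degree at most \(r-1\), such
that \(T=Q\) on \(\A_r\) and \(T'=Q'\) on \(\A_r\setminus\{0,1\}\). This accounts for
\(2r\) zeros of \(Q-T\) in \([0,1]\), counted with multiplicity. The second derivative
\(-2-T''\) is a nonzero trigonometric polynomial with at most \(2r-2\) zeros in
\((0,1)\), so by Rolle's theorem there are no others. Since \((Q-T)'(0+)=1\), we have
\(Q>T\) on \([0,1]\setminus\A_r\). Also
\(\int_0^1T=r^{-1}\sum_{j=0}^{r-1}Q(j/r)=(1-r^{-2})/6\).

By Theorem~\ref{thm:main}(ii), for large \(n\) the maximum \(M_n\) is attained by
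\(S_n=X+B_m\) with \(X\) symmetric. By \eqref{eq:pinsker}, \(\E e^{i\omega_kX}\to0\) for
\(0<|k|<r\). So \(\E T(X)\to(1-r^{-2})/6\), and \eqref{eq:Gamma-lower} gives
\[
\Gamma_n\ge\tfrac13(1-r^{-2})+2\,\E(Q-T)(X)-o(1).
\]
This proves \eqref{eq:staircase} and shows that \(\E(Q-T)(X)\to0\). Every weak limit
point of the law of \(X\) is therefore supported on \(\A_r\). It is also symmetric, and
uniform on the \(r\) residues modulo \(1\). Hence it equals \(\pi_r\).
\end{proof}

We close with the noiseless limit. On \(\A_r\), the difference \(h(S_n+N)-h(N)\) tends
to \(H(S_n)\) as \(\sigma\to0\), uniformly in the inputs. So
Theorem~\ref{thm:main}(i), together with Theorem~2.3 of \citet{kovacevic}, proves the
conjecture of that paper for symmetric summands, for all \(n\) and \(r\). We have not
proved \eqref{eq:main} for arbitrary inputs when \(n\) is fixed and \(\sigma\) is small.
The argument stops there because the constant \(\kappa\) in Lemma~\ref{lem:merge} is no
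longer small. We expect \eqref{eq:main} to hold for all \(n\), \(\sigma\) and \(\A\),
which would imply that conjecture in full.

\end{document}
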